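# How Masked Diffusion Can Learn a Deep Grammar from Subpolynomially Many Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models are trained to restore tokens, while the rules that make a sentence coherent act on latent variables far above the tokens. How many examples does denoising need to reach these rules? At which noise levels should it look for them? For the Random Hierarchy Model of depth $L$, with $v$ symbols and $m$ rules per symbol, Favero et al. (2025) predicted of order $vm^{L+1}$ sentences, a power of the sentence length $d$. Later work attributed this cost to the use of tokens as targets. We prove that token targets allow much faster learning. We train a belief-propagation denoiser level by level, using gradient steps on the usual masked-diffusion loss followed by clustering. With a single random masking of each sentence, it recovers the data distribution exactly from $\mathrm{poly}(v,m)\,e^{O(\sqrt{L\log L})}=\mathrm{poly}(v,m)\,d^{o(1)}$ sentences. With repeated maskings, $\widetilde O(vm^2)$ sentences suffice, fewer than the $\widetilde O(vm^3)$ known for latent prediction. The main ingredient is a noise schedule, computed from the rules already learned, under which the fluctuations of the gradient grow subexponentially with depth.

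## 1. Introduction

A generative model generalizes compositionally when it produces new, well-formed combinations of familiar parts. The *Random Hierarchy Model* (RHM) of Cagnetta et al. (2024) makes this ability measurable. Its sentences have $d=s^L$ tokens and are generated along an $s$-ary tree by random rules, so one can check which levels of rules a generated sentence obeys.

Favero et al. (2025) observed that diffusion models acquire these levels in order. For level $\ell$, they derived the sample complexity

$$
P_\ell=\frac{v\,m^{\ell+1}}{1-f},\qquad f=\frac{m}{v^{s-1}}. \tag{1}
$$

This is the number of sentences at which the correlation between one noised token and a tuple of latents rises above sampling noise. They assumed that a network learns a level at that point, and established the link with a gradient step for the first level of latents. Korchinski et al. (2026) then proved that predicting *latents* makes the dependence on depth logarithmic. They contrasted this with an exponential cost for token-level objectives.

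Is the exponential cost a property of the denoising objective? We show that it is not, even in online training, where each sentence is corrupted once and then discarded.

**Contributions.**

- We give a polynomial-time learner that accesses the data only through gradients of the token-level diffusion loss. With one masking per sentence, its cost grows with the level as $e^{O(\sqrt{\ell\log\ell})}$, in place of $m^\ell$ (Theorem 1).
- With several maskings per sentence, the same learner improves the sentence bound for latent prediction by a factor of $m$. We prove the properties of the random grammar that it needs.
- The main technical result bounds the fluctuations of the denoising gradient on a tree at every noise level (Lemmas 4 and 5). It holds for every choice of unambiguous rules.
- We show that this signal is exponentially weak in two settings with a single target token, including the low-noise limit behind (1) (Proposition 8).

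The table lists the number of sentences needed to learn all levels. It omits the common factor $(1-f)^{-1}$ and fixes $s$ and the failure probability.

| Learner | Targets | Sentences |
|---|---|---|
| Favero et al. (2025), predicted | tokens | $vm^{L+1}$ |
| Korchinski et al. (2026) | latents | $vm^3\log(Lv)$ |
| Theorem 1, one masking per sentence | tokens | $v^{3+o(1)}m^2e^{O(\sqrt{L\log L})}$ |
| Theorem 1, repeated maskings | tokens | $vm^2\log(Lv)$ |

### 1.1 Related work

**Learning hierarchical grammars.** Clustering patches level by level goes back at least to Malach and Shalev-Shwartz (2018). Cagnetta and Wyart (2024) developed the correlation analysis behind (1). Ren et al. (2026) proved that layerwise gradient descent learns RHM classification from $m^{(1+o(1))L}$ labeled examples. The closest theorem to ours is that of Korchinski et al. (2026). It assumes a balanced and separated grammar and a stable clustering routine, and it uses decoded latents as targets. We keep the layerwise organization of these works.

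**Denoising as inference.** Belief propagation gives the optimal denoiser of the RHM (Sclocchi et al., 2025), and U-Nets can approximate it (Mei, 2024). Wu and Cai (2026) study transformer denoisers for data with latent structure. The diffusion loss of an exact denoiser integrates to a log-likelihood (Chewi et al., 2025; Jeon et al., 2025). Wang (2026) relates denoising gradients to differences of moments between the data and a baseline. Our Lemma 2 is an identity of this known type. It gives the mean of the gradient, whereas online training also depends on its fluctuations.

**Noise schedules.** Nichol and Dhariwal (2021) use importance sampling of the noise level, and Austin et al. (2021) choose schedules by mutual information. Small masks are known to lose statistical efficiency and to miss global structure (Li et al., 2024; Cai and Shi, 2026). Our schedule draws on these ideas and comes with a finite-sample guarantee.

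## 2. Background and setup

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|X\|_r=(\mathbb E|X|^r)^{1/r}$. The letter $C$ denotes constants that depend only on $s$ and may change from line to line.

### 2.1 Diffusion models

**Masked diffusion.** At noise level $t\in[0,1]$, each token of a sentence $x$ is masked independently with probability $t$, giving a string $y$. A denoiser $q$ is trained on the loss

$$
\mathcal L(x)=\int_{t_0}^1\frac{dt}{t}\;\mathbb E\sum_{i\text{ masked}}-\log q(x_i\mid y), \tag{2}
$$

where $t_0$ is a small cutoff (Austin et al., 2021; Shi et al., 2024). A *masking* draws $t$ from a density $w$, draws $y$, and weights the sum in (2) by $1/(t\,w(t))$. The *schedule* $w$ changes the variance of this estimate, but not the objective.

Generation reveals tokens one at a time according to $q$. If $q$ consists of the conditionals of a distribution, this samples that distribution exactly.

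**A differentiation formula.** Let $y^i$ be $y$ with token $i$ revealed. Differentiating the product law of the mask gives the Margulis–Russo formula: for fixed $x$ and any function $F$,

$$
\frac1t\,\mathbb E\sum_{i\text{ masked}}\big[F(y^i)-F(y)\big]=-\frac{d}{dt}\,\mathbb EF(y). \tag{3}
$$

### 2.2 The Random Hierarchy Model

**Rules.** Let $s\ge2$ and $n=vm$. For $k=1,\dots,L$, the level-$k$ rules are a uniformly random injection $R_k:[v]\times[m]\to[v]^s$, independent across levels. The image $\mathcal S_k$ is the set of *valid tuples*, and it has density $f$ in $[v]^s$. The $m$ tuples $R_k(a,\cdot)$ form a class of *synonyms*.

The root symbol is uniform. Each symbol is expanded by one of its $m$ rules, chosen uniformly and independently. We write $h_u$ for the symbol at node $u$ and $h_i^{(k)}$ for the $i$-th symbol at level $k$. Level $0$ is the sentence. Since the rules are injective, each symbol is a function of the tokens below it.

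**Partially learned grammars.** Let $Q_k$ be the law obtained by drawing all level-$k$ symbols independently and uniformly, and then expanding them. It is uniform on the strings that obey the rules up to level $k$. In particular, $Q_0$ is uniform on $[v]^d$ and $Q_L$ is the data distribution.

The law $Q_k$ is determined by $\mathcal S_1,\dots,\mathcal S_k$ and the synonym classes at levels below $k$. Its conditionals are computed by belief propagation.

## 3. How denoising can learn a deep grammar

The learner knows $v,m,s,L$. Fix a target level $\ell\le L$ and a failure probability $\delta\in(0,1/2]$. Set

$$
\Lambda=\log\frac{Lv}{\delta},\qquad \lambda=10s\Lambda,\qquad p=10s(\ell+\Lambda),\qquad t_0=e^{-p},\qquad \varepsilon=v^{-10s}.
$$

### 3.1 Training setting

Training has rounds $k=1,\dots,\ell$. Round $k$ starts from the model $Q=Q_{k-1}$ and aims to produce $Q_k$.

**Denoiser.** Given a one-hot feature $\phi(x)$, we add a linear readout to the logits of the current model:

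$$
q_W(x_i=\mu\mid y)\;\propto\;Q(x_i=\mu\mid y)\,\exp\big\langle W,\ \mathbb E_Q[\phi\mid y,\,x_i=\mu]\big\rangle. \tag{4}
$$

The right side depends only on the masked input and the candidate token $\mu$. We take one gradient step from $W=0$, with unit learning rate, on the weighted loss averaged over a batch. The *output* of the step is $Y=\mathbb E_Q\phi+W$. A batch has $P$ sentences, each with $J$ independent maskings.

**Synonym step (for $k\ge2$).** Let $\nu,\nu'\in\mathcal S_{k-1}$ be the first two $s$-tuples of level-$(k-2)$ symbols, and take $\phi=e_\nu e_{\nu'}^\top$. Split the sentences into two halves and compute their outputs $Y_1,Y_2\in\mathbb R^{n\times n}$. Find a feasible $K$ within $\varepsilon$ of the optimum of the convex program

$$
\min_K\ \|Y_1(\mathbb I-K)\|_{\rm op}\quad\text{subject to}\quad \|\mathbb I-K\|_{\rm op}\le1,\quad \max_i|e_i^\top K|\le m^{-1/2}. \tag{5}
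$$

The class of a tuple is given by the $m$ rows of $Y_2K$ nearest to its own row, including that row. We number the classes in the order of their lexicographically smallest members. This defines the level-$(k-1)$ symbols.

**Support step.** Let $\nu\in[v]^s$ be the first $s$-tuple of level-$(k-1)$ symbols, and take $\phi=e_\nu$. Declare a tuple valid if its entry of $Y$ exceeds $1/(4n)$. This defines $\mathcal S_k$, and hence the next model.

**Noise schedule.** For probability vectors $A,B$, let $\mathsf H^2(A,B)=\sum_\mu(\sqrt{A_\mu}-\sqrt{B_\mu})^2$. For a node $u$ at level $j$, define its *influence* and mean influence by

$$
N_u=\sum_{i\text{ masked below }u}\mathsf H^2\big(Q_j(x_i=\cdot\mid y,h_u),\ Q_j(x_i=\cdot\mid y)\big),\qquad I_{j,a}(t)=\mathbb E[N_u\mid h_u=a].
$$

The influence measures how much knowing $h_u$ would help to predict the masked tokens. It depends only on $h_u$ and the part of $y$ below $u$.

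Let $j_*$ be the level of the symbols in $\nu$ in the current step. Choose a function $\bar I$ and the corresponding schedule as follows:

$$
1\le\bar I(t)-\max_{j\le j_*,\,a}I_{j,a}(t)\le3,\qquad w(t)=\frac{\bar I(t)}{\Omega\,t},\qquad \Omega=\int_{t_0}^1\bar I(t)\,\frac{dt}{t}. \tag{6}
$$

The schedule involves only levels already learned, so it can be computed without data. Indeed, $0\le N_u\le2s^\ell$, and coupling the masks shows that $I_{j,a}$ is $2s^{2\ell}$-Lipschitz. Estimate each $I_{j,a}$ to within $1/2$ on a grid of mesh $s^{-2\ell}/4$ by simulating the model. Then take the maximum at the nearest grid point and add $2$. By Hoeffding's inequality, polynomially many simulations give (6) with probability at least $1-e^{-\lambda}$.

### 3.2 Learning the rules

**Theorem 1.** *For every $s\ge2$ there is a constant $C$ such that the following holds. Suppose that $\min\{v,(1-f)m\}\ge C\Lambda$ and*

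$$
P\ \ge\ C\Big(1+\frac{\rho_\ell}{J}\Big)\frac{vm^2\Lambda}{1-f},\qquad
\rho_\ell=\min\{v,s^\ell\}^2\,(\ell+\Lambda)^C\,e^{C\sqrt{\ell\log(\ell+\Lambda)}}. \tag{7}
$$

*Then, with probability at least $1-\delta$ over the grammar, the data and the learner's randomness, the first $\ell$ rounds recover $\mathcal S_1,\dots,\mathcal S_\ell$ and all synonym classes below level $\ell$, up to the names of the latent symbols. The resulting diffusion model generates exactly $Q_\ell$, which for $\ell=L$ is the data distribution.*

*The $2\ell-1$ steps may use fresh sentences or share the same $P$ sentences. The running time is polynomial in $d,v,P,J$ and $\log(1/\delta)$.*

The condition on $v$ and $m$ holds in the limit considered by Favero et al., namely $v\to\infty$ at fixed $f\in(0,1)$. It also allows sparse grammars, and depths up to exponential in $\min\{v,(1-f)m\}$.

**Online training.** Take $J=1$ and fresh sentences in every step. At fixed $\delta$, learning all levels takes

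$$
\frac{v^{3+o(1)}\,m^2}{1-f}\;e^{O(\sqrt{L\log L})}
$$

sentences in total. The depth factor is $d^{o(1)}$, while in (1) it is $d^{\log m/\log s}$. At any fixed level, (7) is $vm^2\Lambda^{O(1)}/(1-f)$. This is below (1) by a factor $m^{\ell-1}$, up to logarithms.

**Training on a fixed dataset.** With $J\ge\rho_L$, one dataset of $O(vm^2\Lambda/(1-f))$ sentences suffices for all levels. The bound of Korchinski et al. is $O(vm^3\Lambda/(1-f))$.

## 4. Theoretical analysis

We first show that the token-level gradient is an almost unbiased estimate of the latent feature. We then bound its fluctuations, convert this bound into a sample complexity, and analyze the clustering. Each step is analyzed with the correct lower levels as input. Section 4.4 joins the steps together.

### 4.1 The signal across noise levels

At $W=0$, the gradient of $\log q_W(x_i\mid y)$ is $\mathbb E_Q[\phi\mid y^i]-\mathbb E_Q[\phi\mid y]$. The output $Y$ is therefore the batch average of

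$$
Z=\mathbb E_Q\phi+\frac{\Omega}{\bar I(t)}\,\mathcal G\phi,\qquad
\mathcal G\phi=\sum_{i\text{ masked}}\big(\mathbb E_Q[\phi\mid y^i]-\mathbb E_Q[\phi\mid y]\big). \tag{8}
$$

These quantities are well defined because every data sentence has $Q(x)>0$.

**Lemma 2.** *The entries of $\mathbb E[Z\mid x]-\phi(x)$ have absolute values summing to at most $\varepsilon$.*

*Proof.* Apply (3) to $F(y)=\mathbb E_Q[\phi\mid y]$ and integrate from $t_0$ to $1$. At $t=1$ we have $F=\mathbb E_Q\phi$. Hence $\mathbb E[Z\mid x]$ is the mean of $F(y)$ at noise level $t_0$.

With probability at least $1-s^\ell t_0$, none of the first $s^\ell$ tokens is masked, and then $F(y)=\phi(x)$. Both $F(y)$ and $\phi(x)$ are probability vectors, so the error is at most $2s^\ell t_0\le\varepsilon$. ∎

The mean signal thus does not decay with the level. In the synonym step it is the joint law of two latent tuples.

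### 4.2 Fluctuations at a single noise level

The sum $\mathcal G\phi$ has up to $s^\ell$ terms. When many masked tokens carry the same information, these terms add coherently. The influences $N_u$ measure this redundancy. Their means are small on average over noise levels.

**Lemma 3.** *We have $\int_0^1I_{j,a}(t)\,dt/t\le\log v$. Consequently, $\Omega\le Cp^2\min\{v,s^\ell\}$.*

*Proof.* Restrict to the subtree of $u$, and bound $\mathsf H^2$ by the Kullback–Leibler divergence. Apply (3) to $F(y)=\log[Q_j(y\mid h_u=a)/Q_j(y)]$, where the probabilities are those of the revealed tokens. The integral is then at most the conditional mean of $F(x)$ given $h_u=a$, which is $\log v$.

Also $I_{j,a}(t)\le2ts^\ell$, and at most $\ell v$ pairs $(j,a)$ occur in (6). Hence $\Omega\le3p+\min\{\ell v\log v,\,2s^\ell\}$. ∎

A small mean does not exclude rare masks with very large influence. The next lemma uses the tree structure to control them.

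**Lemma 4.** *Let $\Gamma_0=p^Ce^{C\sqrt{\ell\log p}}$. For every $t$, every node $u$ at a level $j\le j_*$, and every symbol $a$,*

$$
\mathbb E[N_u^p\mid h_u=a]^{1/p}\le\Gamma_0\,\bar I(t).
$$

*Proof.* Let $\alpha_j$ be the maximum of the left side over $a$, so that $\alpha_0\le2$. Fix $j'<j$ and work under $Q_j$. Put $V=\sum_cN_c$, where $c$ ranges over the level-$j'$ descendants of $u$.

For a masked token $i$ below $c$, let

$$
A_i=Q_{j'}(x_i=\cdot\mid y,h_c),\qquad B_i=Q_{j'}(x_i=\cdot\mid y).
$$

By the Markov property of the tree, the two laws compared in $N_u$ are $\mathbb E[A_i\mid y,h_u]$ and $\mathbb E[A_i\mid y]$. Compare each of them with $B_i$, which is a function of $y$. The triangle inequality for $\mathsf H$ and the convexity of $\mathsf H^2$ give

$$
N_u\le2\,\mathbb E[V\mid y,h_u]+2\,\mathbb E[V\mid y].
$$

Conditional expectations contract $L^p$, and $h_u$ is uniform. Therefore $\alpha_j\le4v^{1/p}\|V\|_p$.

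For independent nonnegative variables, Rosenthal's inequality with the constant of Johnson et al. (1985) gives

$$
\Big\|\sum_c X_c\Big\|_p\le Cp\Big[\sum_c\mathbb EX_c+\Big(\sum_c\mathbb EX_c^p\Big)^{1/p}\Big].
$$

Given the level-$j'$ symbols, the $N_c$ are independent. Their conditional means are at most $\bar I(t)$, and their conditional $L^p$ norms are at most $\alpha_{j'}$. Since $v^{1/p}$ and $s^{\ell/p}$ are at most $e$, we obtain

$$
\alpha_j\le Cp\,\big(s^{\,j-j'}\bar I(t)+\alpha_{j'}\big). \tag{9}
$$

Iterate (9) with $j'=\max\{j-\Delta,0\}$. This yields $\alpha_j\le(Cp)^{\ell/\Delta+1}s^\Delta\,\bar I(t)$. Now take $\Delta=\lceil\sqrt{\ell\log p}\,\rceil$. ∎

In (9), the number of descendants multiplies only the mean, which is bounded separately at every level. It is therefore paid once. This is where the subexponential dependence on depth comes from.

A martingale decomposition along the tree transfers the bound to the gradient (Appendix A). The result is an averaged analogue of spectral independence (Anari et al., 2020).

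**Lemma 5.** *Let $\Gamma=Cp^3\Gamma_0$. Let $\varphi$ be a vector-valued function of $\nu$ alone, or of $\nu'$ alone. Suppose that $|\varphi|\le1$ and $\mathbb E_Q|\varphi|^2\le\sigma^2$, where $\sigma\ge v^{-s/2}$. Then, under $Q$ and at every noise level $t$,*

$$
\|\mathcal G\varphi\|_p\le\Gamma\,\bar I(t),\qquad \|\mathcal G\varphi\|_2\le\sigma\,\Gamma\,\bar I(t).
$$

The schedule (6) was chosen so that the factor $\bar I(t)$ cancels in (8).

### 4.3 Sample complexities

In the synonym step of round $k$, let $M=\mathbb E\phi$ under the data distribution. If the tuples $\nu,\nu'$ have parents $a,b$, then

$$
M_{\nu\nu'}=\frac{\pi(a,b)}{m^2},\qquad \pi(a,b)=\mathbb P\big[h_1^{(k-1)}=a,\ h_2^{(k-1)}=b\big]. \tag{10}
$$

Synonyms have equal rows and equal columns. The following lemma, proved in Appendix B, is the only part of the proof of Theorem 1 that uses the randomness of the rules.

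**Lemma 6.** *If $\min\{v,(1-f)m\}\ge C\Lambda$, then with probability at least $1-\delta/2$ the grammar has the following properties.*

1. *Every $h_1^{(k)}$, and every $h_2^{(k)}$ with $k<L$, takes each value with probability in $[\frac1{2v},\frac3{2v}]$.*
2. *In every round $k\ge2$, rows of $M$ from different classes are at distance at least $\gamma=\sqrt{1-f}/(50vm^2)$.*

Appendix C combines Lemmas 2 and 5 with matrix concentration to bound the sampling error.

**Lemma 7.** *Fix a grammar with property 1 and a schedule satisfying (6). Let $P\ge\lambda n$, and put*

$$
\tau=C\Big(1+\frac{p\,\Gamma\,\Omega}{\sqrt J}\Big)\sqrt{\frac{\lambda}{nP}}+\varepsilon.
$$

*Each of the following holds with probability at least $1-e^{-\lambda}$.*

- *(a) In the support step, a given entry of $Y-\mathbb E\phi$ has absolute value at most $\tau$.*
- *(b) In the synonym step, $\|Y_1-M\|_{\rm op}\le\tau$.*
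- *(c) For a fixed $n\times n$ matrix $K$ with rows of norm at most $m^{-1/2}$, a given row of $(Y_2-M)K$ has norm at most $\tau/\sqrt m$.*

Lemma 3 gives $(p\Gamma\Omega)^2\le\rho_\ell$ for a suitable constant in (7). Moreover $\gamma\ge v^{-3s}/50$, because $1-f\ge1/m$, so $\varepsilon$ is negligible compared with $\gamma$. Condition (7) therefore implies

$$
\frac{16\,\tau}{\sqrt m}<\gamma,\qquad\text{and in particular}\qquad \tau<\frac1{4n}. \tag{11}
$$

### 4.4 Clustering and proof of Theorem 1

Fix a grammar as in Lemma 6.

**Synonyms.** We follow the split-and-project idea of McSherry (2001), with (5) in place of a spectral projection. Let $\Pi$ be the orthogonal projection that averages over each synonym class. It is feasible in (5), and $M\Pi=M$. By Lemma 7(b), the optimum of (5) is at most $\tau$. Hence

$$
\|M(\mathbb I-K)\|_{\rm op}\le\|Y_1(\mathbb I-K)\|_{\rm op}+\tau\le3\tau.
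$$

Every row of $M(\mathbb I-K)$ occurs at least $m$ times, so its norm is at most $3\tau/\sqrt m$.

Given the grammar and the schedule, $K$ is independent of $Y_2$, so Lemma 7(c) applies to every row. Each row of $Y_2K$ is thus within $4\tau/\sqrt m$ of the corresponding row of $M$. Rows of synonyms are then within $8\tau/\sqrt m$ of each other. By (11), all other pairs are strictly farther apart. The classes are recovered exactly.

**Valid tuples.** An entry of $\mathbb E\phi$ is zero for an invalid tuple and at least $1/(2n)$ for a valid one. By Lemma 7(a) and (11), thresholding recovers $\mathcal S_k$.

**All rounds.** Because the classes are numbered canonically, the correct input to each step is a function of the grammar alone. Consider every step run on that input. We have used at most $CLv^s$ events, including the schedule computations, and each fails with probability at most $e^{-\lambda}$. Their total failure probability is below $\delta/2$.

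When none fails, induction shows that the actual run agrees with these steps. The union bound needs no independence between steps, so sentences may be shared. Belief propagation, the schedule computation and (5) all take polynomial time. ∎

### 4.5 Why a single target gives a weak signal

Equation (1) is derived in the low-noise limit, with one corrupted token. The features in (4) do not remove the exponential cost in that limit. Nor does it suffice to draw the noise level uniformly and keep one target.

**Proposition 8.** *Consider round $\ell\ge2$, with $Q=Q_{\ell-1}$.*

1. *If only one fixed token is masked, then $\mathcal G\phi=0$ in both steps with probability at least $1-vf^{\ell-1}$ over the grammar and the sentence.*
2. *Draw $t$ and a position $i$ uniformly. Mask $i$, and mask each other token with probability $t$. The Kullback–Leibler divergence between the law of $(y,i,x_i)$ and the law obtained by redrawing $x_i$ from $Q(\cdot\mid y)$ is at most $s^{1-\ell}\log(1/f)$.*

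The proof is in Appendix D. In the second case, Pinsker's inequality shows that $o(s^\ell/\log(1/f))$ examples cannot be distinguished from examples whose targets the current model drew itself.

## 5. Conclusions

Token-level denoising can learn the RHM online from a number of sentences subpolynomial in their length. The readout acts on the posterior over latents, so its mean gradient does not decay with depth. The noise levels are sampled where the known latents have the most influence on the masked tokens, which keeps the fluctuations small.

The theorem concerns masking noise and a structured denoiser trained in stages. It is compatible with the scaling (1) measured for U-Nets trained by SGD, and shows that the objective does not force that scaling. We do not know whether generic networks can reach the faster rate. It is also open whether the factor $e^{O(\sqrt{L\log L})}$ can be made polynomial in $L$.

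## References

- Anari, N., Liu, K., and Oveis Gharan, S. Spectral independence in high-dimensional expanders and applications to the hardcore model. FOCS, 2020.
- Austin, J., Johnson, D., Ho, J., Tarlow, D., and van den Berg, R. Structured denoising diffusion models in discrete state-spaces. NeurIPS, 2021.
- Burkholder, D. L. Sharp inequalities for martingales and stochastic integrals. *Astérisque* 157–158, 1988.
- Cagnetta, F., Petrini, L., Tomasini, U., Favero, A., and Wyart, M. How deep neural networks learn compositional data: the Random Hierarchy Model. *Phys. Rev. X* 14, 2024.
- Cagnetta, F. and Wyart, M. Towards a theory of how the structure of language is acquired by deep neural networks. NeurIPS, 2024.
- Cai, Y. and Shi, J. Q. An identifiability theory of masked prediction: mode blindness and mask schedules. arXiv:2608.01383, 2026.
- Chen, R. Y., Gittens, A., and Tropp, J. A. The masked sample covariance estimator: an analysis using matrix concentration inequalities. *Information and Inference* 1, 2012.
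- Chewi, S., Kalavasis, A., Mehrotra, A., and Montasser, O. DDPM score matching and distribution learning. arXiv:2504.05161, 2025.
- Favero, A., Sclocchi, A., Cagnetta, F., Frossard, P., and Wyart, M. How compositional generalization and creativity improve as diffusion models are trained. ICML, 2025. arXiv:2502.12089.
- Jeon, M., Shin, S., Jeon, D., and No, A. Information-theoretic discrete diffusion. arXiv:2510.24088, 2025.
- Joag-Dev, K. and Proschan, F. Negative association of random variables with applications. *Ann. Statist.* 11, 1983.
- Johnson, W. B., Schechtman, G., and Zinn, J. Best constants in moment inequalities for linear combinations of independent and exchangeable random variables. *Ann. Probab.* 13, 1985.
- Korchinski, D. J., Favero, A., and Wyart, M. Learn from your own latents and not from tokens: a sample-complexity theory. arXiv:2605.27734, 2026.
- Li, Y. et al. Promises and pitfalls of generative masked language modeling: theoretical framework and practical guidelines. arXiv:2407.21046, 2024.
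- Malach, E. and Shalev-Shwartz, S. A provably correct algorithm for deep learning that actually works. arXiv:1803.09522, 2018.
- McSherry, F. Spectral partitioning of random graphs. FOCS, 2001.
- Mei, S. U-Nets as belief propagation. arXiv:2404.18444, 2024.
- Nichol, A. and Dhariwal, P. Improved denoising diffusion probabilistic models. ICML, 2021.
- Ren, Y., Dandi, Y., Krzakala, F., and Lee, J. D. Provable learning of Random Hierarchy Models and hierarchical shallow-to-deep chaining. COLT, 2026.
- Sclocchi, A., Favero, A., and Wyart, M. A phase transition in diffusion models reveals the hierarchical nature of data. *PNAS* 122, 2025.
- Shi, J., Han, K., Wang, Z., Doucet, A., and Titsias, M. Simplified and generalized masked diffusion for discrete data. NeurIPS, 2024.
- Wang, R. Denoising is Stein: moment access and a resource hierarchy for learning hidden structure in diffusion models. arXiv:2611.04043, 2026.
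- Wu, J. and Cai, C. Transformer-based masked diffusion models provably learn distributions with latent structure. arXiv:2610.12544, 2026.

# Supplementary Material

## A. Fluctuations of the gradient

We prove Lemma 5. Fix $t$ and work under $Q$. The $s$ subtrees whose roots carry $\nu$ are independent of the rest of the sentence, so we restrict to them. They have at most $\ell$ levels, $s^\ell$ leaves and $2s^\ell$ nodes. The argument for $\nu'$ is the same.

**Sums over masked tokens.** For masked $i$, let $\xi_i=\xi_i(y,x_i)$ be any vectors with $\mathbb E[\xi_i\mid y]=0$. Put $S=\sum_i|\xi_i|^2$. We claim that, with $B=Cp^3\Gamma_0\bar I(t)$,

$$
\Big\|\sum_i\xi_i\Big\|_2^2\le B\,\|S\|_{p/(p-1)},\qquad
\Big\|\sum_i\xi_i\Big\|_p^2\le B\,\|S\|_p. \tag{12}
$$

For each node, let

$$
g_u=\sum_{i\text{ masked below }u}\mathbb E[\xi_i\mid y,h_u].
$$

Starting from $y$, reveal $\nu$. Then visit the internal nodes from the top down, revealing the symbols of their children. The conditional expectations of $\sum_i\xi_i$ form a martingale that starts at zero.

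By the Markov property, its first increment is the sum of $g_c$ over the $s$ roots. The increment at an internal node $u$ is $\sum_{c\text{ child of }u}g_c-g_u$. Each increment has at most $s+1$ terms, and each node appears in at most two increments. The sum of squared increments, which we call $U$, thus satisfies

$$
U\le2(s+1)\sum_u|g_u|^2.
$$

Fix $u$. Let $A_i$ be the law of $x_i$ given $(y,h_u)$, and let $\bar A_i=\mathbb E[A_i\mid y]$ be its law given $y$. Since $\xi_i$ is centered,

$$
g_u=\sum_{i,\mu}\xi_i(y,\mu)\big(A_i(\mu)-\bar A_i(\mu)\big).
$$

Factor the difference as $(\sqrt{A_i}+\sqrt{\bar A_i})(\sqrt{A_i}-\sqrt{\bar A_i})$ and apply Cauchy–Schwarz:

$$
|g_u|^2\le2\Big(\sum_i\big(\mathbb E[|\xi_i|^2\mid y,h_u]+\mathbb E[|\xi_i|^2\mid y]\big)\Big)\sum_i\mathsf H^2(A_i,\bar A_i).
$$

Both sums run over the masked tokens below $u$.

Let $j$ be the level of $u$. Compare $A_i$ and $\bar A_i$ with $Q_j(x_i=\cdot\mid y)$, as in Lemma 4. This bounds the last sum by

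$$
2N_u+2\,\mathbb E[N_u\mid y]\ \le\ D:=2N^*+2\,\mathbb E[N^*\mid y],\qquad N^*=\max_uN_u.
$$

By Lemma 4,

$$
\|D\|_p\le4(2s^\ell)^{1/p}\,\Gamma_0\bar I(t)\le C\,\Gamma_0\bar I(t).
$$

Now sum over the nodes of each level. Writing $h^{(j)}$ for all level-$j$ symbols and using the Markov property again, we get

$$
U\le4(s+1)\,D\,\Sigma,\qquad \Sigma=\sum_{j\le j_*}\big(\mathbb E[S\mid y,h^{(j)}]+\mathbb E[S\mid y]\big).
$$

Here $\|\Sigma\|_r\le2\ell\|S\|_r$ for every $r\ge1$.

For a martingale in a Hilbert space that starts at zero, and for $r\ge2$, the $L^r$ norm of the final value is at most $(r-1)\|U\|_{r/2}^{1/2}$ (Burkholder, 1988). Apply this with $r=2$ and $r=p$. Hölder's inequality gives

$$
\|D\Sigma\|_1\le\|D\|_p\|\Sigma\|_{p/(p-1)},\qquad \|D\Sigma\|_{p/2}\le\|D\|_p\|\Sigma\|_p.
$$

Since $\ell\le p$, this proves (12).

**Application to the gradient.** Take $\xi_i=\mathbb E[\varphi\mid y^i]-\mathbb E[\varphi\mid y]$. Then $\sum_i\xi_i=\mathcal G\varphi$ and $|\xi_i|\le2$. Given $y$, each $\xi_i$ is an orthogonal projection of $\varphi$, so

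$$
\mathbb E[S\mid y]=\mathbb E\big[\langle\varphi,\mathcal G\varphi\rangle\mid y\big]. \tag{13}
$$

For the $L^p$ bound, let $\eta_i=|\xi_i|^2-\mathbb E[|\xi_i|^2\mid y]$. Since $|\eta_i|\le4$, we have $\|\sum_i\eta_i^2\|_p\le8\|S\|_p$. Use (13), and then apply (12) to both families:

$$
\|S\|_p\le\|\mathcal G\varphi\|_p+\Big\|\sum_i\eta_i\Big\|_p\le(1+\sqrt8)\sqrt{B\|S\|_p}.
$$

Hence $\|S\|_p\le16B$ and $\|\mathcal G\varphi\|_p\le4B$.

For the $L^2$ bound, let $X=\|\mathcal G\varphi\|_2$. We may assume $X\ge\sigma$, so that $\sigma X\ge v^{-s}$. We have $S\le4s^\ell$, and (13) gives $\mathbb ES\le\sigma X$. Therefore

$$
\|S\|_{p/(p-1)}\le(4s^\ell)^{1/p}(\sigma X)^{1-1/p}\le(4s^\ell v^s)^{1/p}\,\sigma X\le e\,\sigma X.
$$

By (12), $X\le eB\sigma$. ∎

## B. Balance and separation of a random grammar

We prove Lemma 6. Let $\pi_k$ be the law of $h_1^{(k)}$. It depends only on the rules above level $k$, and $\pi_L$ is uniform. We proceed downward. Condition on the rules above level $k$, and suppose that all entries of $\pi_k$ lie in $[\frac1{2v},\frac3{2v}]$.

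**Balance.** For $i\in\{1,2\}$,

$$
\mathbb P[h_i^{(k-1)}=a]=\sum_{c\in[v],\,r\in[m]}\frac{\pi_k(c)}m\,\mathbf 1[R_k(c,r)_i=a].
$$

Over the choice of $R_k$, this sum has mean $1/v$ and terms at most $3/(2n)$. The indicators come from sampling without replacement. They are negatively associated (Joag-Dev and Proschan, 1983), so Chernoff's bounds apply. A deviation larger than $1/(2v)$ has probability at most $2e^{-m/18}$.

**Separation.** Give a tuple the weight $\omega=\pi_k(c)/m$ if it is a rule of $c$, and weight zero if it is invalid. Fix $a\ne a'$. For $b\in[v]$ and $z\in[v]^{s-2}$, put

$$
D_{b,z}=\omega(a,b,z)-\omega(a',b,z),\qquad X_b=\sum_zD_{b,z}=\pi(a,b)-\pi(a',b).
$$

Let $n_b$ count the $z$ for which exactly one of these two tuples is valid. Each such $z$ has $|D_{b,z}|\ge1/(2n)$. Set

$$
\zeta=\frac{2(1-f)m}{v},\qquad \kappa_0=\max\{1,\zeta/2\},\qquad \mu_0=\frac{v\zeta}{10\kappa_0}=\frac{\min\{v,(1-f)m\}}5.
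$$

Call $b$ *rich* if $n_b\ge\kappa_0$.

First suppose that tuples are valid independently with probability $f$. The $n_b$ are then independent binomials with mean $\zeta$. If $\zeta\le2$, each $b$ is rich with probability at least $1-e^{-\zeta}\ge\zeta/10$. If $\zeta>2$, the probability is at least $1-e^{-\zeta/8}\ge1/5$. The expected number of rich $b$ is thus at least $\mu_0$. There are at least $\mu_0/2$ of them, except with probability $e^{-\mu_0/8}$.

The actual set $\mathcal S_k$ is this random set conditioned on having size $n$. That size is a mode of the binomial law, so it has probability at least $1/(v^s+1)$. Conditioning multiplies the failure probability by at most $v^s+1$.

Next, swap the tuples $(a,b,z)$ and $(a',b,z)$ with probability $1/2$, independently for each $(b,z)$. This preserves the law of $R_k$ and every $n_b$, and it gives the $D_{b,z}$ independent random signs. With respect to these signs, the $X_b$ are independent and $\mathbb EX_b^4\le3(\mathbb EX_b^2)^2$. For rich $b$ we also have $\mathbb EX_b^2\ge\kappa_0/(4n^2)$. The Paley–Zygmund inequality then gives

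$$
\mathbb P\Big[X_b^2\ge\frac{\kappa_0}{8n^2}\Big]\ge\frac1{12}.
$$

Except with probability $e^{-\mu_0/192}$, this event occurs for at least $\mu_0/48$ values of $b$. In that case,

$$
\sum_bX_b^2\ge\frac{\mu_0\kappa_0}{384\,n^2}=\frac{1-f}{1920\,v^2m}.
$$

By (10), the squared distance between the corresponding rows of $M$ is $m^{-3}\sum_bX_b^2\ge\gamma^2$.

A union bound over levels, symbols and pairs bounds the total failure probability by

$$
L\Big[4ve^{-m/18}+v^2(v^s+2)\,e^{-\mu_0/192}\Big].
$$

This is at most $\delta/2$ when $\min\{v,(1-f)m\}\ge C\Lambda$. ∎

## C. Accuracy of one gradient step

We prove Lemma 7. Norms in this section are taken under the data distribution.

**From the model to the data.** Given $\nu$, the tokens below it have the same law under the data and under $Q$. By property 1, each valid value of $\nu$ has data probability at most $3/(2n)$. The density of these tokens relative to $Q$ is therefore at most $3/2$ in the synonym step, and the same holds for $\nu'$. In the support step it is at most $3/(2f)$.

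**One masking.** Consider the synonym step. Put

$$
\beta=\mathbb E_Q[e_\nu\mid y],\qquad \beta'=\mathbb E_Q[e_{\nu'}\mid y],\qquad g=\mathcal Ge_\nu,\qquad g'=\mathcal Ge_{\nu'}.
$$

The two subtrees are independent under $Q$, so $\mathcal G\phi=g\beta'^\top+\beta g'^\top$. Let $z$ be a unit vector, and let $K$ have rows of norm at most $\kappa$. Since $\beta$ and $\beta'$ are probability vectors,

$$
|z^\top(\mathcal G\phi)K|\le\kappa|z^\top g|+|z^\top\beta|\,|K^\top g'|,\qquad
|(\mathcal G\phi)K|\le\kappa|g|+|K^\top g'|.
$$

Apply Lemma 5 to the functions $z^\top e_\nu$, $e_\nu$ and $K^\top e_{\nu'}/\kappa$. Together with the density bound, it gives at noise level $t$

$$
\|z^\top g\|_2\le\frac{C\Gamma\bar I(t)}{\sqrt n},\qquad \|g\|_p\le C\Gamma\bar I(t),\qquad \|K^\top g'\|_p\le C\kappa\Gamma\bar I(t).
$$

Also $|z^\top\beta|\le1$ and $\mathbb E(z^\top\beta)^2\le3/(2n)$. Since $n^{1/p}\le e$, it follows that $\|z^\top\beta\|_{2p/(p-2)}\le C/\sqrt n$. Hölder's inequality now bounds the product $|z^\top\beta|\,|K^\top g'|$ in $L^2$. No independence under the data is needed.

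Insert these bounds in (8), where $\mathbb E_Q\phi$ has all entries equal to $n^{-2}$. The factor $\bar I(t)$ cancels. Thus $X=Z$ satisfies

$$
\|z^\top XK\|_2\le\frac{C\theta\kappa}{\sqrt n},\qquad \|XK\|_p\le C\theta\kappa \tag{14}
$$

with $\theta=\Gamma\Omega$. By symmetry, so does its transpose.

In the support step, apply Lemma 5 to the indicator of one tuple, with $\sigma^2=v^{-s}$. We have $\sigma^2/f=1/n$ and $f^{-1/p}\le e$. Each entry of $Z$ therefore satisfies (14) as a $1\times1$ matrix.

**Several maskings.** Let $\bar Z$ be the average of $Z$ over the $J$ maskings of one sentence, and let $\bar\phi=\mathbb E[Z\mid x]$. The feature $\phi$ satisfies (14) with $\theta=1$. By Lemma 2, so does $\bar\phi$.

Given $x$, the maskings are independent. For a linear map $A$ and $r\in\{2,p\}$, Burkholder's inequality gives

$$
\|A(\bar Z-\bar\phi)\|_r\le\frac{2r}{\sqrt J}\,\|AZ\|_r.
$$

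Hence $\bar Z$ and $\bar Z-\mathbb E\bar Z$ satisfy (14) with $\theta=1+p\Gamma\Omega/\sqrt J$.

**Averaging over sentences.** We use Theorem A.1 of Chen et al. (2012), after symmetrization and Hermitian dilation. It states that independent centered matrices $X_i$, with both dimensions at most $e^\lambda$ and $\lambda\ge2$, satisfy

$$
\Big(\mathbb E\Big\|\sum_iX_i\Big\|_{\rm op}^\lambda\Big)^{1/\lambda}\le C\sqrt{\lambda\,\mathsf v}+C\lambda\Big(\mathbb E\max_i\|X_i\|_{\rm op}^\lambda\Big)^{1/\lambda}.
$$

Here $\mathsf v$ is the larger of the operator norms of $\sum_i\mathbb EX_iX_i^\top$ and $\sum_i\mathbb EX_i^\top X_i$.

For (a) and (b), take the $X_i$ to be the centered copies of one entry of $\bar Z$, or of $\bar Z$ itself. By (14) with $K=\mathbb I$, we have $\mathsf v\le CP\theta^2/n$. Since $p\ge\lambda$, the moment of the maximum is at most $CP^{1/p}\theta$. By Markov's inequality, with probability at least $1-e^{-\lambda}$ the average deviates from its mean by at most

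$$
C\theta\Big(\sqrt{\frac\lambda{nP}}+\lambda P^{1/p-1}\Big)\le C\theta\sqrt{\frac\lambda{nP}}.
$$

The last step uses $P\ge\lambda n$ and $(\lambda n)^{1/p}\le C$.

For (c), take the $X_i$ to be the centered copies of one row of $\bar ZK$. Then (14) applies with $\kappa=m^{-1/2}$, and the bound is multiplied by $m^{-1/2}$.

Finally, by Lemma 2 the bias contributes at most $\varepsilon$ in (a) and (b), and at most $\varepsilon/\sqrt m$ in (c). ∎

## D. Training with a single target

We prove Proposition 8.

**One masked token.** Let $i$ be the masked position. If $\mathcal G\phi\ne0$, then some replacement $\mu\ne x_i$ obeys the rules up to level $\ell-1$ and changes the ancestors of $i$ at all levels up to $\ell-2$.

Fix $\mu$. Let $E_j$ be the event that the modified string obeys the rules up to level $j$ and has a different level-$j$ ancestor of $i$. Condition on the root symbol, all choices of rule indices, all rule tables except $R_{j+1}$, and the one entry of $R_{j+1}$ used above $i$. This determines $E_j$. On $E_j$, it also determines a modified tuple that differs from that entry. The modified tuple is valid with conditional probability

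$$
\frac{n-1}{v^s-1}\le f.
$$

The event $E_{j+1}$ requires both $E_j$ and the validity of this tuple. Multiplying over $j=0,\dots,\ell-2$ and summing over $\mu$ gives the bound $vf^{\ell-1}$.

**One target at a uniform noise level.** Apply (3) to $F(y)=\log[Q_L(y)/Q_{\ell-1}(y)]$ and integrate over $t\in[0,1]$. The divergence in the statement equals $d^{-1}\mathrm{KL}(Q_L\|Q_{\ell-1})$.

On data sentences, the ratio $Q_L/Q_{\ell-1}$ has one factor $1/f$ for each node at level $\ell$ or above. There are

$$
\frac{s^{L-\ell+1}-1}{s-1}\le d\,s^{1-\ell}
$$

such nodes. The divergence is therefore at most $s^{1-\ell}\log(1/f)$. ∎
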